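# Monitoring Distributed Least Squares Against the Best Safe Zones in Hindsight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distributed regression model can be monitored by giving each node a safe zone and letting it stay silent while its data remain inside. The cost depends on which zones are chosen and on how many nodes take part in resolving a violation. The best choices depend on future data.

We give a deterministic protocol that competes with the best choices in hindsight. Fix any dictionary of $2^L$ zones, convex or not, over a finite set of node states. The benchmark knows the whole stream, assigns individual zones, and pays one message to replace one node's zone. Its zones must guarantee model error $\epsilon$ and confine the eigenvalues of the global Gram matrix to a range of ratio $\kappa$. For any $0<\gamma\le1$, our protocol keeps error $(1+\gamma)\epsilon$ at the coordinator and sends $O(\kappa^3L/\gamma^2)$ times as many messages as the benchmark, on every stream. The ratio has no further dependence on the number of nodes, the dimension, $\epsilon$, or the window. For deterministic protocols, linear dependence on $L$ is optimal, and polynomial dependence on $\kappa$ and $1/\gamma$ is necessary.

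The same protocol monitors any threshold function of a sum of vectors in $\mathbb R^D$, with ratio $O(D^2L/\gamma^2)$ against zones that keep a relative margin $\gamma$. All bounds concern communication; the coordinator's computation may take exponential time.

**Keywords:** Least squares; distributed streams; geometric monitoring; safe zones; competitive analysis

## 1. INTRODUCTION

A least squares model of distributed data goes out of date as the data change, and no single node can tell when this has happened. Gabel, Keren and Schuster [7] addressed the problem with DILSQ. It derives a convex constraint on each node's data such that, while all constraints hold, the global coefficients stay within $\epsilon$ of the last estimate. A violation causes all nodes to synchronize.

Their stated aim is to communicate as little as possible, and they leave individual constraints, slack and local violation resolution to future work. These options matter. If one node moves the model in every round while the others are idle, one message per round suffices, yet a synchronization involves all $k$ nodes. If nodes fluctuate in different directions, they need zones of different shapes.

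Each option brings decisions that depend on data not yet seen. A worst-case bound cannot guide them, because some sliding window streams force constant communication. We therefore ask a stream-by-stream question: *can one online protocol approach the cost of the best zones and the best violation resolutions, chosen in hindsight?*

Two obstacles arise. First, the benchmark can replace a single zone for a single message, so a ratio independent of $k$ leaves no room for routine synchronization. Second, safety is a joint and nonconvex property of all the zones. Even unchanged local models can produce a very different global model [7, Figure 2]. It is thus unclear that candidate assignments can be combined safely, as an online learner would need to combine them.

### Our Contribution

We show that they can be combined by voting. The coordinator keeps a weight for every pair of a node and a dictionary zone. A node stays silent while the zones containing its state have total weight close to one. Our main geometric result is that these votes are jointly safe at a tolerance *independent of the number of nodes*. A union bound would need tolerance of order $1/k$.

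For a dictionary of $2^L$ zones over a finite state set, we obtain the following ratios of message counts.

| Task | Benchmark's zones guarantee | Our guarantee | Ratio |
|---|---|---|---|
| Least squares (Theorem 1) | error $\epsilon$, conditioning $\kappa$ | error $(1+\gamma)\epsilon$ | $O(\kappa^3L/\gamma^2)$ |
| Any threshold function of a sum in $\mathbb R^D$ (Theorem 2) | correct side, margin $\gamma$ | correct side | $O(D^2L/\gamma^2)$ |
| Least squares with $m$ coefficients, any norm (Theorem 2) | error $\epsilon$, margin $\gamma$ | error $\epsilon$ | $O(m^6L/\gamma^2)$ |
| Fixed design, any norm (Theorem 3) | error $\epsilon$ | error $(1+\gamma)\epsilon$ | $O(L/\gamma^2)$ |

In the margin setting the dictionary can be dropped, at a price exponential in the dimension but still independent of $k$ (Corollary 1).

Theorem 4 gives lower bounds for all deterministic protocols. For constant $\kappa$ and $\gamma$, the optimal ratio for least squares, in the worst case over dictionaries and dimensions, is $\Theta(L)$. Without the slack $\gamma$ or a bound on $\kappa$, the ratio can be $\Omega(k)$.

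## 2. RELATED WORK

Geometric monitoring was introduced by Sharfman, Schuster and Keren [18]. Keren et al. [13] study individual zones for heterogeneous nodes and local violation resolution, and show that optimizing zones is computationally hard. Later work composes zones for complex queries [8] and shortens messages [1]. These papers construct or optimize particular zones. We treat the available constructions as a dictionary and bound the cost of choosing among its members online.

A separate line of work bounds worst-case communication, for functional monitoring [5, 21], matrix tracking [10], and one-shot regression [9, 20]. Such bounds do not compare a protocol with the optimum for the stream at hand.

### 2.1 Competitive Monitoring

The closest result is due to Davis, Edmonds and Impagliazzo [6], who analyze the adaptive filter problem of Olston et al. [17]. For a *scalar sum*, where zones are intervals, they obtain ratio $O(\log k)$ when the online error may be larger by a constant factor. In that special case our bound is incomparable to theirs: it depends on the precision of the data instead of on $k$.

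Yi and Zhang [22] give competitive algorithms for a vector seen by a single observer. Tang, Li and Tao [19] treat one-dimensional aggregates of several observers. Lam et al. [14] and Mäcker et al. [16] compete with offline filters for dominance and top-$k$ queries. We use a benchmark of the same kind. We know of no earlier ratio independent of the number of nodes for regression models or for general nonlinear functions of a vector sum.

Our weight update follows multiplicative online learning [15, 11] and, most closely, the information projections that Bhattacharya, Buchbinder, Levin and Saranurak [3] use to chase packing and covering constraints. We claim no novelty for that style of update or for its potential argument. Helly-type parameters have also been used to turn near-unanimous votes into proper hypotheses [4]. What we add is a certificate that can be maintained without seeing the silent nodes, and the proofs that it implies safety.

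## 3. PROBLEM DEFINITION

There are $k$ nodes, each linked to a coordinator. In round $t$, node $j$ has a *state* $s_j(t)$ in a finite set $\mathcal X$, with $|\mathcal X|\ge2$. Finiteness models bounded precision. States may change arbitrarily between rounds.

Within a round, the parties exchange point-to-point messages without delay, and the coordinator then gives its output. The cost is the number of messages in both directions.

For least squares with observations $(x_i,y_i)\in\mathbb R^m\times\mathbb R$, the state of a node is the pair
$$A(s_j)=\sum_i x_ix_i^T\succeq0,\qquad c(s_j)=\sum_i x_iy_i,$$
summed over its current observations. Any window rule is allowed. For $s=(s_1,\dots,s_k)$, put
$$A(s)=\sum_jA(s_j),\qquad c(s)=\sum_jc(s_j),\qquad \beta(s)=A(s)^{-1}c(s).$$
The coordinator must hold an estimate of $\beta(s(t))$. Norms are Euclidean unless stated otherwise.

### 3.1 Schedules of Safe Zones

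A *dictionary* $H$ is a family of $N\ge2$ nonempty subsets of $\mathcal X$, called *zones*. Let $L=\log_2N$. For example, $H$ may contain every zone that has an $L$-bit description in a chosen format. An *assignment* is a tuple $Z=(Z_1,\dots,Z_k)\in H^k$. A task specifies which assignments are *legal*.

**DEFINITION 1.** *An assignment $Z$ is $(\epsilon,\kappa)$-legal for least squares if there are $b_Z\in\mathbb R^m$ and $\lambda_Z>0$ such that every $s\in Z_1\times\dots\times Z_k$ satisfies*
$$\lambda_ZI\preceq A(s)\preceq\kappa\lambda_ZI,\qquad \|\beta(s)-b_Z\|\le\epsilon .$$

Only the global matrix is constrained. Local matrices may be singular, and the scale $\lambda_Z$ may differ between assignments.

A *schedule* for a stream is a sequence of legal assignments $Z(t)$ with $s_j(t)\in Z_j(t)$ for all $j$ and $t$. Its cost is
$$k+\sum_{t\ge2}\bigl|\{j:Z_j(t)\ne Z_j(t-1)\}\bigr| .$$
Let OPT be the least cost of a schedule, or $\infty$ if none exists. The benchmark pays nothing for learning the data or reporting violations. Hence OPT is a lower bound on the cost of any protocol that works by sending legal assignments from $H$ to the nodes, however it chooses them.

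For example, a sliding window zone of DILSQ is described by $O(m^2)$ numbers, so $L=O(m^2)$ at fixed word size. Suppose its norm constraint on the local drift $\Delta^j$ from the averaged reference matrix $\hat A_0$ is tightened to $\|\hat A_0^{-1}\Delta^j\|\le1/2$. Its assignments are then legal with $\kappa=3\,\mathrm{cond}(\hat A_0)$.

## 4. MONITORING WITH VOTING ZONES

We first give a protocol for an arbitrary family of legal assignments and bound its cost. We then show, task by task, that the zones it sends are safe.

### 4.1 Notation

The zone held by node $j$ in our protocol is $Y_j\subseteq\mathcal X$. It need not belong to $H$. Write $\mathbf Y=Y_1\times\dots\times Y_k$, and fix a tolerance $0<\eta<1$.

**DEFINITION 2.** *An $\eta$-certificate for $\mathbf Y$ is a probability distribution on legal assignments $Z$ such that, for every node $j$:*

1. *$Z_j\cap Y_j\neq\emptyset$ with probability one;*
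2. *$\Pr[y\in Z_j]\ge1-\eta$ for every $y\in Y_j$.*

A certificate does not say that any one assignment contains the current states. A typical assignment may miss $\eta k$ of them. The first condition is what will limit the effect of those misses.

The coordinator keeps weights $w_{j,X}\in[0,1]$ for each node $j$ and zone $X\in H$. The *vote* for a state $y$ is $w_j(y)=\sum_{X\ni y}w_{j,X}$.

Let $\mathcal K(\mathbf Y)$ be the set of $w\ge0$ for which some distribution on legal assignments satisfies condition 1 and has $w_{j,X}\le\Pr[Z_j=X]$ for all $j,X$. This set is compact and convex. It is also closed under lowering coordinates toward zero.

With $\delta=1/N$, define the shifted relative entropy
$$\psi(a,b)=(a+\delta)\ln\frac{a+\delta}{b+\delta}-a+b\ \ge 0,\qquad \Psi(w'\,\|\,w)=\sum_{j,X}\psi(w'_{j,X},w_{j,X}).$$

### 4.2 The Protocol

To *issue* a zone to node $j$, the coordinator resets a counter $\ell_j$ to zero and sends any set $Y_j$ with
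$$\{y:w_j(y)\ge1-\eta/3\}\subseteq Y_j\subseteq\{y:w_j(y)\ge1-2\eta/3\}. \tag{1}$$
Initially all weights and counters are zero, and all $Y_j$ are empty.

**Algorithm 1** Node $j$.

1. At the start of a round, and on receiving a zone, report $s_j$ if $s_j\notin Y_j$.

**Algorithm 2** Coordinator, in each round.

1. *Raise.* For each report $s_j$, let $G=\{X\in H:s_j\in X\}$, $n=\delta|G|$ and $p=w_j(s_j)$. For all $X\in G$ set
$$w_{j,X}\leftarrow(w_{j,X}+\delta)\frac{1+n}{p+n}-\delta .$$
Issue a zone to node $j$.
2. *Project.* Replace $w$ by the minimizer of $\Psi(\cdot\,\|\,w)$ over $\mathcal K(\mathbf Y)$. Add to each $\ell_j$ the total weight that node $j$ lost.
3. *Refresh.* Issue a zone to each node with $\ell_j>\eta/3$. If there was such a node, return to step 1. Otherwise end the round.

**LEMMA 1.** *If $\mathrm{OPT}<\infty$, every round ends, and at its end $s(t)\in\mathbf Y$ and $\mathbf Y$ has an $\eta$-certificate. The protocol sends at most $216\,L\,\eta^{-2}\,\mathrm{OPT}$ messages.*

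PROOF. A projection never increases a coordinate. If it did, lowering that coordinate to its old value would stay in $\mathcal K(\mathbf Y)$ and strictly decrease $\Psi$. Thus a node's weights only fall between the issue of its zone and its next raise.

By Eq. (1), every raise therefore has $a:=1-p>\eta/3$. It adds total weight $a$ and makes $w_j(s_j)=1$. In particular, all weights stay in $[0,1]$ and the new zone contains $s_j$. So $s(t)\in\mathbf Y$ whenever step 2 runs.

Fix an optimal schedule. Let $w^*$ be the indicator vector of its current assignment, updated at the start of each round, and let $\Phi=\Psi(w^*\|w)\ge0$. Three kinds of event change $\Phi$.

*The schedule replaces a zone.* Two coordinates of $w^*$ change. For $b\in[0,1]$ we have $\psi(0,b)\le1$ and
$$\psi(1,b)\le\psi(1,0)=(1+1/N)\ln(N+1)-1 .$$
So $\Phi$ grows by at most $(1+1/N)\ln(N+1)\le2L$. Likewise, its initial value is at most $2Lk$.

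*A projection.* The schedule's zone for node $j$ meets $Y_j$, since both contain $s_j(t)$. Hence $w^*\in\mathcal K(\mathbf Y)$, and the projection $w'$ exists. First-order optimality of $w'$ gives the Pythagorean inequality
$$\Psi(w^*\|w)\ge\Psi(w^*\|w')+\Psi(w'\|w).$$
Thus $\Phi$ does not grow.

*A raise.* The schedule's zone for node $j$ belongs to $G$, so $\sum_{X\in G}(w^*_{j,X}+\delta)=1+n$. Since $n\le1$, the change in $\Phi$ is
$$(1+n)\ln\Bigl(1-\frac a{1+n}\Bigr)+a\le-\frac{a^2}{2(1+n)}\le-\frac{a^2}4 .$$

Summing over any finite part of the execution gives $\sum a^2\le8L\cdot\mathrm{OPT}$. As $a>\eta/3$, there are at most $72L\eta^{-2}\mathrm{OPT}$ raises, and they add total weight at most $24L\eta^{-1}\mathrm{OPT}$. Each refresh accounts for more than $\eta/3$ of lost weight, so there are at most $72L\eta^{-2}\mathrm{OPT}$ refreshes.

A raise costs two messages and a refresh costs one, which proves the bound. Every repetition of the loop includes a refresh, so rounds end.

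At the end of a round, $w\in\mathcal K(\mathbf Y)$, and each $y\in Y_j$ has vote at least $1-2\eta/3-\ell_j\ge1-\eta$. The distribution witnessing $w\in\mathcal K(\mathbf Y)$ is an $\eta$-certificate. □

**Message size.** A node's total weight is at most one after a projection, and it has at most one raise between projections. So its total weight is always at most two.

Draw $q$ zones independently with probabilities $w_{j,X}/2$, giving the remaining probability to the empty set. Let $\hat w_j(y)$ be twice the fraction of drawn zones that contain $y$. Hoeffding's inequality gives
$$\Pr\bigl[|\hat w_j(y)-w_j(y)|>\eta/6\bigr]\le2e^{-q\eta^2/72}.$$
For $q>72\eta^{-2}\ln(2|\mathcal X|)$, some list is therefore accurate to $\eta/6$ for all states, and the coordinator can find one by search. Then $Y_j=\{y:\hat w_j(y)\ge1-\eta/2\}$ satisfies Eq. (1). Messages need only $O(L\eta^{-2}\log|\mathcal X|)$ bits, and a node tests only $q$ dictionary zones per check.

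**Streams without a schedule.** If $\mathrm{OPT}<\infty$ is not promised, the coordinator polls all nodes once in any round that reaches $k$ messages. This at most triples the cost. If no legal assignment contains the polled states, or a reported state lies in no zone, then $\mathrm{OPT}=\infty$, and the nodes switch to reporting every state. We assume $\mathrm{OPT}<\infty$ from here on.

### 4.3 Least Squares

In [7], correctness follows from the convexity of a common zone. The next lemma takes the place of that argument.

**LEMMA 2.** *Let $0<\gamma\le1$ and $\eta=\gamma/(500\kappa^{3/2})$. Suppose $\mathbf Y$ has an $\eta$-certificate of $(\epsilon,\kappa)$-legal assignments. Then $A(s)\succ0$ for all $s\in\mathbf Y$, and the models $\{\beta(s):s\in\mathbf Y\}$ lie in a ball of radius $(1+\gamma)\epsilon$.*

The proof is in Appendices A and B. Its idea is to draw $Z$ from the certificate and move each state that $Z$ misses to a point of $Z_j\cap Y_j$. The repaired data lie in the zones of $Z$, so their model is within $\epsilon$ of $b_Z$. They also remain in $\mathbf Y$. This lets us bound the expected effect of the repair by a small fraction of the unknown diameter of $\beta(\mathbf Y)$, which gives an inequality bounding that diameter.

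The coordinator outputs the center of the smallest ball containing $\beta(\mathbf Y)$. Lemmas 1 and 2 give our main result.

**THEOREM 1.** *For every dictionary of $2^L$ zones, $\epsilon>0$, $\kappa\ge1$ and $0<\gamma\le1$, a deterministic protocol keeps the coordinator's estimate within $(1+\gamma)\epsilon$ of the least squares model in every round. On every stream it sends*
$$O\!\left(\kappa^3L/\gamma^2\right)\cdot\mathrm{OPT}$$
*messages, where OPT is the least cost of a schedule of $(\epsilon,\kappa)$-legal assignments from the dictionary. The implied constant is absolute.*

### 4.4 Arbitrary Functions of a Sum

Now let $\mathcal X\subset\mathbb R^D$ and $v(s)=\sum_js_j$. A *task* is a family of sets $S_a\subseteq\mathbb R^D$, where answer $a$ is correct when $v(s)\in S_a$. These sets are arbitrary.

The task has *Helly number at most $h$* if a finite set lies in some $S_a$ whenever each of its subsets of at most $h$ points does. Deciding on which side of a threshold $f(v)$ lies has $h=2$, for every function $f$. Estimating any $f(v)\in\mathbb R^m$ within $\epsilon$, in any norm, has $h=m+1$ by Helly's theorem.

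**DEFINITION 3.** *An assignment has margin $\gamma$ if the Minkowski sum $P=Z_1+\dots+Z_k$ satisfies $P+\gamma\,\mathrm{conv}(P-P)\subseteq S_a$ for some $a$.*

The margin is relative to the uncertainty that the zones leave. No room is required in a direction in which they determine the sum exactly.

**LEMMA 3.** *Let the task have Helly number at most $h$, and let $0<\gamma\le1$ and $\eta=\gamma/(520Dh)$. If $\mathbf Y$ has an $\eta$-certificate of assignments with margin $\gamma$, then $v(\mathbf Y)\subseteq S_a$ for some $a$.*

The proof is in Appendix C. The coordinator outputs such an answer, and Lemma 1 gives the following.

**THEOREM 2.** *For every task in $\mathbb R^D$ with Helly number at most $h$, every dictionary of $2^L$ zones, and $0<\gamma\le1$, a deterministic protocol is correct in every round and sends*
$$O\!\left(D^2h^2L/\gamma^2\right)\cdot\mathrm{OPT}$$
*messages. Here OPT is the least cost of a schedule from the dictionary with margin $\gamma$.*

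For least squares, take $S_b=\{(A,c):A\succ0,\ \|A^{-1}c-b\|\le\epsilon\}$ in any norm. Then $D=m(m+3)/2$ and $h=m+1$. The ratio is $O(m^6L/\gamma^2)$, with the margin replacing both the conditioning assumption and the loss in accuracy.

In fixed dimension, one dictionary approximates all zones.

**COROLLARY 1.** *In the setting of Theorem 2, let the benchmark use arbitrary subsets of $\mathcal X$, still with margin $\gamma$. Then a deterministic protocol achieves ratio $h^2\,(CD/\gamma)^{D+2}\log_2|\mathcal X|$, for an absolute constant $C$.*

PROOF. Put $\rho=\gamma/3$. Given a zone $X$, choose a basis $q_1,\dots,q_r\in X-X$ of $\mathrm{span}(X-X)$ with largest absolute determinant. Let $B=\sum_i[-1,1]q_i$. By Cramer's rule,
$$X-X\subseteq B\subseteq D\,\mathrm{conv}(X-X).$$
Divide a translate of $B$ containing $X$ into $\lceil2D/\rho\rceil^r$ equal cells. Let $T$ contain one point of $X$ from each occupied cell. The zone $X'=(T+(\rho/D)B)\cap\mathcal X$ satisfies
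$$X\subseteq X'\subseteq X+\rho\,\mathrm{conv}(X-X).$$
It is described by at most $2D+\lceil6D/\gamma\rceil^D$ states.

Replace each zone $X$ of a schedule by $X'$, which does not increase the cost. With $Q=\mathrm{conv}(P-P)$, the new sum $P'$ obeys
$$P'+\rho\,\mathrm{conv}(P'-P')\subseteq P+(2\rho+2\rho^2)Q\subseteq P+\gamma Q .$$
Apply Theorem 2 to the dictionary of all zones $X'$, with margin $\rho$. □

### 4.5 Regularization and Variants

For ridge regression, add an equal share of the regularizer to each local matrix. Suppose $\|x_i\|\le1$, each window has $W$ observations, and the regularizer is $\nu kW I$. Then every possible global matrix lies between $\nu kWI$ and $(1+\nu)kWI$. Theorem 1 applies with $\kappa=1+1/\nu$, and the conditioning requirement excludes no schedule.

Two further variants are proved at the end of Appendix B.

**THEOREM 3.** *For a dictionary of $2^L$ zones and $0<\gamma\le1$, the protocol achieves error $(1+\gamma)\epsilon$ with the following ratios.*

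*(a) Suppose $\beta(s)=\sum_jf_j(s_j)$ takes values in a normed space, and an assignment is legal when its models lie in a ball of radius $\epsilon$. The ratio is $O(L/\gamma^2)$.*

*(b) Suppose states are twice continuously differentiable convex losses on $\mathbb R^m$, and $\beta(s)$ minimizes their sum. Define legality as in Definition 1, with the matrix bounds imposed on the Hessian of the sum at every point. The ratio is $O(\kappa^4L/\gamma^4)$.*

Part (a) covers fixed designs, such as the traffic interpolation problem of [7], however badly conditioned they are. It also covers fixed-design generalized least squares with a known covariance matrix. Part (b) covers regularized logistic regression with bounded features.

## 5. LOWER BOUNDS

The bounds in this section hold for all deterministic protocols, including those with unbounded memory and message length. A protocol has *ratio at least $R$* if the supremum over streams of its cost divided by OPT is at least $R$.

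**THEOREM 4.**

*(a) Let $\alpha\ge1$, $k=\lfloor8\alpha^2\rfloor+1$, $n\ge2$ and $m\ge4k^2\ln n$. There is a least squares instance with fixed design, $\kappa=1$ and $L\le n$ on which every deterministic protocol with error $\alpha\epsilon$ has ratio at least $(n-1)/k$.*

*(b) Let $\kappa>1$ and $\gamma>0$. There is a least squares instance with $m=1$ and six zones on which every deterministic protocol with error $(1+\gamma)\epsilon$ has ratio at least $\frac12\lfloor(\kappa-1)(1+\frac1{2\gamma})\rfloor$. For $\gamma=0$ and any $k\ge3$, the lower bound is $(k-2)/2$.*

*(c) Let $0<\gamma\le1$. There is a threshold task in $\mathbb R^D$ with $2D+1$ zones on which every correct deterministic protocol has ratio at least $(D/\gamma-1)/2$ against schedules with margin $\gamma$.*

PROOF. All three parts use one observation. Suppose no single output is correct for all state vectors in $U_1\times\dots\times U_k$. Then, after any history, there are a node $j$ and a state $u\in U_j$ such that any next round with $s_j=u$ costs a message.

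This is immediate if the coordinator would send a message unprompted. Otherwise, suppose each node would remain silent in all states of its set $U_j$ unless contacted. Then the entire product would give the same output, a contradiction. We call $(j,u)$ a *forcing pair*.

(a) Choose unit vectors $u_1,\dots,u_{n-1}\in\mathbb R^m$ with $|u_i^Tu_l|\le1/k$ for $i\ne l$. They exist because normalized random sign vectors fail for a given pair with probability at most $2e^{-m/(2k^2)}\le2/n^2$.

Every node has $A(s_j)=I/k$ and $c(s_j)\in\{0,u_1,\dots,u_{n-1}\}$, so $\beta(s)=\sum_jc(s_j)$. The dictionary contains all nonempty sets of states. Put $\epsilon=\sqrt{2k}$.

A phase has $n-1$ rounds. In round $i$, take $U_j=\{0,u_i\}$ for all $j$. The product contains the models $0$ and $ku_i$, at distance $k>2\alpha\epsilon$. Play a forcing pair and put all other nodes at zero.

For the whole phase, the schedule gives each node the zone consisting of zero and the vectors that it plays. No nonzero vector belongs to two nodes. Every possible sum thus has squared norm at most $k+k(k-1)/k\le\epsilon^2$. The schedule pays at most $k$ per phase, and the protocol pays at least $n-1$.

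(b) Write states as pairs $(A,c)$, and put $\epsilon=1$. One special node has the states $(\theta,\pm(\theta+1))$. Each of $q$ other nodes is *on*, in state $(1,0)$, or *off*, in state $(0,0)$. The dictionary contains the four singletons, the special node's pair of states, and $\{\text{on},\text{off}\}$.

Give one ordinary node the zone $\{\text{on}\}$, and give every other node both of its states. Then $A\in[\theta+1,\theta+q]$ and $|\beta|\le1$. This assignment is legal if
$$q-1\le(\kappa-1)(\theta+1). \tag{2}$$

Consider the product in which all ordinary nodes are off and the special node has either sign. Its models are $\pm(1+1/\theta)$, so it has a forcing pair whenever $1/\theta>\gamma$. In each round, play that pair and keep every other ordinary node on.

During a phase of $q-1$ rounds, some ordinary node is always on. The schedule assigns $\{\text{on}\}$ to that node, paying at most two messages per phase after initialization. Over many phases, the ratio is at least $(q-1)/2$.

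For $\gamma>0$, take $\theta=1/(2\gamma)$ and the largest $q$ allowed by Eq. (2). For $\gamma=0$, take $q=k-1$ and $\theta$ sufficiently large.

(c) Use $D$ groups of $g=\lceil1/\gamma\rceil$ nodes. A node in group $i$ is on, in state $e_i$, or off, in state $0$. The task is to decide whether $\max_iv_i>0$. The zones are $\{0\}$, $\{e_i\}$ and $\{0,e_i\}$.

Restricting one node to be on and leaving the rest free gives margin $\gamma$, since $1-\gamma(g-1)>0$. The product of all on and off states has no common answer. In each round, play a forcing pair and keep all other nodes on. Phases of $Dg-1$ rounds give the bound as in (b). □

With $\alpha=2$, part (a) matches the dependence on $L$ in Theorem 1. It also shows that unrestricted zones force a ratio exponential in $m$, for every constant loss in accuracy. With $\alpha=3$, its schedules have margin one for the task of error $3\epsilon$, so exponential dependence on dimension in Corollary 1 cannot be avoided.

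In part (b) the ratio equals $(k-2)/2$. Both the slack and the conditioning bound in Theorem 1 are therefore needed for a ratio independent of $k$.

## 6. CONCLUSIONS

Choosing zones, dividing slack and deciding whom to contact after a violation can be handled by one online rule. Given slack in the error and a conditioning bound, or else a relative margin, the rule competes on every stream with the best schedule from any dictionary. Its ratio does not grow with the number of nodes. For least squares with constant slack and conditioning, the price of not knowing the future is proportional to the description length of one zone, and this is optimal for deterministic protocols.

Several limitations remain. The projection ranges over all legal assignments, and we give no efficient algorithm for it. The constants are large, and we report no experiments. The estimate is held by the coordinator, whereas DILSQ also distributes it to the nodes. Finally, the upper bound scales as $\kappa^3/\gamma^2$ while the lower bound scales as $\kappa/\gamma$. Closing that gap, and finding useful dictionaries with efficient projections, are open problems.

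## 7. REFERENCES

[1] Y. Alfassi, M. Gabel, G. Yehuda, and D. Keren. A distance-based scheme for reducing bandwidth in distributed geometric monitoring. In *Proc. ICDE*, 2021.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[3] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *Proc. FOCS*, 2023.

[4] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. COLT*, 2020.

[5] G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. In *Proc. SODA*, 2008.

[6] S. Davis, J. Edmonds, and R. Impagliazzo. Online algorithms to minimize resource reallocations and network communication. In *Proc. APPROX*, 2006.

[7] M. Gabel, D. Keren, and A. Schuster. Monitoring least squares models of distributed streams. In *Proc. KDD*, 2015.

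[8] M. Garofalakis and V. Samoladas. Distributed query monitoring through convex analysis: Towards composable safe zones. In *Proc. ICDT*, 2017.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *Proc. STOC*, 2024.

[10] M. Ghashami, J. M. Phillips, and F. Li. Continuous matrix approximation on distributed data. *PVLDB*, 2014.

[11] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[13] D. Keren, G. Sagy, A. Abboud, D. Ben-David, A. Schuster, I. Sharfman, and A. Deligiannakis. Geometric monitoring of heterogeneous streams. *IEEE Trans. Knowl. Data Eng.*, 2014.

[14] T.-W. Lam, C.-M. Liu, and H.-F. Ting. Online tracking of the dominance relationship of distributed multi-dimensional data. In *Proc. WAOA*, 2010.

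[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[16] A. Mäcker, M. Malatyali, and F. Meyer auf der Heide. On competitive algorithms for approximations of top-k-position monitoring of distributed streams. arXiv:1601.04448, 2016.

[17] C. Olston, J. Jiang, and J. Widom. Adaptive filters for continuous queries over distributed data streams. In *Proc. SIGMOD*, 2003.

[18] I. Sharfman, A. Schuster, and D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Trans. Database Syst.*, 2007.

[19] M. Tang, F. Li, and Y. Tao. Distributed online tracking. In *Proc. SIGMOD*, 2015.

[20] S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. In *Proc. SODA*, 2020.

[21] D. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *Proc. STOC*, 2012.

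[22] K. Yi and Q. Zhang. Multi-dimensional online tracking. In *Proc. SODA*, 2009.

## APPENDIX

## A. RANDOM REPAIRS

Fix an $\eta$-certificate for $\mathbf Y$. For $s\in\mathbf Y$ and an assignment $Z$ in its support, define the *repair* $z=z(s,Z)$. If $s_j\in Z_j$, put $z_j=s_j$. Otherwise let $z_j$ be the first point of $Z_j\cap Y_j$ in a fixed ordering of $\mathcal X$. Then
$$z\in\mathbf Y,\qquad z\in Z_1\times\dots\times Z_k,\qquad \Pr[z_j\ne s_j]\le\eta .$$
The changes at different nodes may be arbitrarily correlated. The following bound needs no independence between them.

**LEMMA 4.** *Fix $s\in\mathbf Y$. Let $\phi_j$ map $Y_j$ into a normed space, with $\phi_j(s_j)=0$. Suppose $\phi(y)=\sum_j\phi_j(y_j)$ has norm at most $M$ for all $y\in\mathbf Y$. Let $z\in\mathbf Y$ be random, with $p_j=\Pr[z_j\ne s_j]\le\rho$ for every $j$, where $0<\rho<1$. Then*
$$\|\mathbb E\,\phi(z)\|\le\rho M. \tag{3}$$
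*If the norm is Euclidean, then also*
$$\mathbb E\|\phi(z)\|^2\le32\rho M^2. \tag{4}$$

PROOF. Since $0\in\phi_j(Y_j)$, we have $\mathbb E\,\phi_j(z_j)\in\rho\,\mathrm{conv}\,\phi_j(Y_j)$. Summing gives $\mathbb E\,\phi(z)\in\rho\,\mathrm{conv}\,\phi(\mathbf Y)$, which proves Eq. (3).

For Eq. (4), take $n=\lfloor1/(2\rho)\rfloor+1$ independent copies $z^1,\dots,z^n$ of $z$. Note that $(1-p_j)^{n-1}\ge1-(n-1)\rho\ge1/2$. For each pair $(i,j)$, toss an independent coin with heads probability $1/(2(1-p_j)^{n-1})$.

Copy $i$ *owns* node $j$ if it is the only copy that differs from $s$ at $j$, and its coin shows heads. Put
$$e^i=\sum_{j\text{ owned by }i}\phi_j(z^i_j).$$
Given $z^i$, each node that it changes is owned by it with probability exactly $1/2$. Hence $\mathbb E[e^i\mid z^i]=\phi(z^i)/2$, and Jensen's inequality gives $\mathbb E\|e^i\|^2\ge\mathbb E\|\phi(z)\|^2/4$.

No node has two owners. The sum of any subset of the $e^i$ therefore equals $\phi(y)$ for some $y\in\mathbf Y$, and has norm at most $M$. It follows that $\|\sum_i\pm e^i\|\le2M$ for every choice of signs. Averaging the square over the signs yields $\sum_i\|e^i\|^2\le4M^2$.

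Together, these bounds give $\mathbb E\|\phi(z)\|^2\le16M^2/n\le32\rho M^2$. □

## B. SAFETY FOR LEAST SQUARES

PROOF OF LEMMA 2. Put $\rho=2\eta$ and $K=2\kappa$. Then $\rho\le\rho K\le1/2$.

*Step 1: a common scale.* Let $\lambda$ be a median of $\lambda_Z$ under the certificate. Dividing all matrices and vectors by $\lambda$ changes no model, so assume $\lambda=1$. Conditioning on $\lambda_Z\le1$ gives a $\rho$-certificate, and so does conditioning on $\lambda_Z\ge1$.

Use the first of these, and let $z$ be the repair of any $s\in\mathbf Y$. Local matrices are positive semidefinite, so
$$(1-\rho)A(s)\preceq\mathbb E A(z)\preceq\kappa I .$$
Therefore
$$A(s)\preceq KI\quad\text{for all }s\in\mathbf Y. \tag{5}$$

From now on use the certificate conditioned on $\lambda_Z\ge1$, so that $A(z)\succeq I$. Write
$$A(z)=A(s)+F-F',\qquad F=\sum_{j:z_j\ne s_j}A(z_j),\qquad F'=\sum_{j:z_j\ne s_j}A(s_j).$$
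We have $0\preceq F\preceq A(z)$ and $0\preceq F'\preceq A(s)$. For a fixed vector $v$,
$$\mathbb E\,v^TFv\le\rho\sum_j\max_{y\in Y_j}v^TA(y)v\le\rho K\|v\|^2,\qquad \mathbb E\,v^TF'v\le\rho\,v^TA(s)v. \tag{6}$$
The bound by $K$ holds because the maximizers form a point of $\mathbf Y$, to which Eq. (5) applies. Consequently,
$$A(s)\succeq\mathbb EA(z)-\mathbb EF\succeq(1-\rho K)I\succeq I/2\quad\text{for all }s\in\mathbf Y. \tag{7}$$

*Step 2: the residual of a repair.* All models in $\beta(\mathbf Y)$ exist by Eq. (7). Let $R$ be the diameter of this finite set. Fix $s\in\mathbf Y$, put $b=\beta(s)$, and define
$$\phi_j(y)=\bigl(c(y)-A(y)b\bigr)-\bigl(c(s_j)-A(s_j)b\bigr).$$
Since $c(s)=A(s)b$, every $y\in\mathbf Y$ has $\phi(y)=A(y)(\beta(y)-b)$. This has norm at most $KR$. For $e=\phi(z)$, Lemma 4 gives
$$\|\mathbb Ee\|\le\rho KR,\qquad \mathbb E\|e\|^2\le32\rho K^2R^2. \tag{8}$$

*Step 3: the model of a repair.* Let $d=\beta(z)-b=A(z)^{-1}e$. As $A(z)\succeq I$,
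$$d^TFd\le d^TA(z)d\le\|e\|^2,\qquad d^TF'd\le K\|d\|^2\le K\|e\|^2. \tag{9}$$
Fix a unit vector $u$ and let $v=A(s)^{-1}u$. By Eq. (7), $\|v\|\le2$ and $v^TA(s)v\le2$. The identity $A(s)d=e-Fd+F'd$ gives
$$u^Td=v^Te-v^TFd+v^TF'd .$$
Apply Cauchy–Schwarz to the last two terms, first for the semidefinite forms and then for the expectation. Eqs. (6), (8) and (9) yield
$$|\mathbb E\,u^Td|\le2\rho KR+\Bigl(\sqrt{4\rho K}+\sqrt{2\rho K}\Bigr)\sqrt{32\rho}\,KR\le22\rho K^{3/2}R .$$
Since $22\rho K^{3/2}\le125\eta\kappa^{3/2}=\gamma/4$, we obtain
$$\|\mathbb E\beta(z)-\beta(s)\|\le\gamma R/4. \tag{10}$$

*Step 4: the diameter.* Put $\hat\beta=\mathbb E\,b_Z$, which does not depend on $s$. Legality gives $\|\beta(z)-b_Z\|\le\epsilon$. By Eq. (10),
$$r:=\max_{s\in\mathbf Y}\|\beta(s)-\hat\beta\|\le\epsilon+\gamma R/4 .$$
But $R\le2r$, so $r\le\epsilon/(1-\gamma/2)\le(1+\gamma)\epsilon$. □

PROOF OF THEOREM 3. In each case we establish Eq. (10). Step 4, which is valid in any norm, and Lemma 1 then finish the proof.

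(a) Take $\eta=\gamma/4$. Apply Eq. (3) to the original certificate, with $\phi_j(y)=f_j(y)-f_j(s_j)$ and $M=R$.

(b) Take $\eta=(\gamma/(64\kappa))^2$, and define $\rho$ and $K$ as above. Let $f_s$ be the sum of the local losses. Step 1, applied to the Hessians at each point, gives $I/2\preceq\nabla^2f_s\preceq KI$ for all $s\in\mathbf Y$. Thus every $f_s$ has a unique minimizer.

Fix $s$, put $b=\beta(s)$, and let $\phi_j(y)$ be the gradient of loss $y$ at $b$ minus that of loss $s_j$. Then $\phi(y)=\nabla f_y(b)$ has norm at most $KR$ on $\mathbf Y$.

Under the certificate conditioned on $\lambda_Z\ge1$, the function $f_z$ is 1-strongly convex. Hence $\|\beta(z)-b\|\le\|\phi(z)\|$. By Eq. (4),
$$\mathbb E\|\beta(z)-b\|\le\sqrt{32\rho}\,KR=16\kappa\sqrt\eta\,R=\gamma R/4 .\qquad\square$$

## C. SAFETY FOR ARBITRARY FUNCTIONS

We use John's theorem [12, 2] in the following form. Suppose the unit ball is the ellipsoid of least volume containing a finite, origin-symmetric set that spans $\mathbb R^r$. Then the set contains unit vectors $q_i$, and there are weights $\omega_i>0$, such that
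$$\sum_i\omega_iq_iq_i^T=I,\qquad\sum_i\omega_i=r. \tag{11}$$

PROOF OF LEMMA 3. Let $U=v(\mathbf Y)$. If $U$ is a single point, that point is the sum of any repair, so it lies in some $S_a$.

Otherwise, work in $\mathrm{span}(U-U)$, of dimension $1\le r\le D$. Choose the Euclidean norm whose unit ball is the ellipsoid of least volume containing $U-U$. Take $q_i\in U-U$ and $\omega_i$ as in Eq. (11).

*Step 1: repairs are small.* For $s\in\mathbf Y$, put $e(s)=v(z(s,Z))-v(s)$. Lemma 4 with $M=1$ gives
$$\mathbb E\|e(s)\|^2\le32\eta. \tag{12}$$

Choose $d_j\in Y_j-Y_j$ of largest norm. Every signed sum of the $d_j$ lies in $U-U$. Hence $\sum_j|g^Td_j|\le\|g\|$ for all $g$. Averaging over a standard Gaussian $g$ gives $\sqrt{2/\pi}\sum_j\|d_j\|\le\sqrt r$. Thus
$$\mathbb E\|e(s)\|\le\eta\sum_j\|d_j\|\le2\eta\sqrt r. \tag{13}$$

*Step 2: one assignment serves any $h$ points.* Write $q_i=v(y^i)-v(\bar y^i)$ with $y^i,\bar y^i\in\mathbf Y$, and define
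$$\tilde q_i=q_i+e(y^i)-e(\bar y^i).$$
This is a difference of two repaired sums, so $\tilde q_i\in P-P$, where $P=Z_1+\dots+Z_k$. By Eq. (12), $\mathbb E\|\tilde q_i-q_i\|^2\le128\eta$.

Fix any $s^1,\dots,s^h\in\mathbf Y$, and consider the conditions
$$\sum_i\omega_i\|\tilde q_i-q_i\|^2\le\frac14,\qquad \|e(s^l)\|\le\frac{\gamma}{2\sqrt r}\quad(l=1,\dots,h). \tag{14}$$
By Markov's inequality and Eq. (13), the probability that any of them fails is at most
$$512\eta r+4\eta rh/\gamma\le516/520<1 .$$
Fix an assignment $Z$ in the support that satisfies Eq. (14).

*Step 3: its margin absorbs the repairs.* Let $T=\sum_i\omega_i\tilde q_iq_i^T$. By Cauchy–Schwarz and Eqs. (11) and (14),
$$\|(T-I)u\|\le\Bigl(\sum_i\omega_i(q_i^Tu)^2\Bigr)^{1/2}\Bigl(\sum_i\omega_i\|\tilde q_i-q_i\|^2\Bigr)^{1/2}\le\|u\|/2 .$$
So every vector $e$ in the span equals $Tu=\sum_i\omega_i(q_i^Tu)\tilde q_i$ for some $u$ with $\|u\|\le2\|e\|$. The coefficients satisfy $\sum_i\omega_i|q_i^Tu|\le\sqrt r\|u\|$. Since $P-P$ is symmetric,
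$$e\in2\sqrt r\,\|e\|\,\mathrm{conv}(P-P).$$
Apply this to $-e(s^l)$. For every $l$,
$$v(s^l)=v(z(s^l,Z))-e(s^l)\in P+\gamma\,\mathrm{conv}(P-P).$$
Because $Z$ has margin $\gamma$, these $h$ points lie in one set $S_a$. They were arbitrary points of the finite set $U$, so the Helly property gives one answer that is correct on all of $U$. □
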